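# A SHORT PROOF OF ASYMPTOTIC EFFICIENCY IN THE WICKSELL PROBLEM

Claude

*Autonomous unpublished manuscript*

Golubev and Levit (1998) showed that, in Wicksell's problem, a kernel estimator of the distribution function of the squared radii at a fixed point $y>0$ is locally asymptotically minimax. Their result covers Hölder smoothness $\gamma>1/2$ and symmetric bowl-shaped losses of at most exponential growth. We give a short, self-contained proof in the same generality. The least favorable family is obtained by adding monotone functions to the density of the observations, and the sharp constant by averaging two-point tests. We also correct the value of the limiting risk in one degenerate case.

## 1. Introduction

Balls with iid radii are scattered in space by a stationary Poisson process, and only their intersections with a fixed plane are visible [Wicksell (1925)]. Let $G$ be the distribution function of the squared radius of a ball, with $G(0)=0$ and $m(G)=\int_0^\infty\sqrt z\,dG(z)<\infty$. The squared radii $X_1,\dots,X_n$ of the visible discs are independent, with distribution function $F$ given by

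$$1-F(x)=\frac1{m(G)}\int_x^\infty\sqrt{z-x}\,dG(z),\qquad x\ge0. \tag{1}$$

The task is to estimate $G(y)$ at a fixed point $y>0$.

Equation (1) is inverted by Abel's operator. Put $t_+^{-1/2}=t^{-1/2}$ for $t>0$ and $t_+^{-1/2}=0$ otherwise. For a measure $\mu$ on $[0,\infty)$ let

$$A\mu(u)=\int (x-u)_+^{-1/2}\,\mu(dx),\qquad u\ge 0,$$

and for a function $p$ let $Ap$ be the transform of $p(x)\,dx$. Since $\int_u^z[(z-x)(x-u)]^{-1/2}dx=\pi$, Fubini's theorem gives

$$A(A\mu)(u)=\pi\,\mu(u,\infty). \tag{2}$$

By the same theorem, $F$ and its density $f$ satisfy

$$1-F=\frac{A(1-G)}{2m(G)},\qquad 2m(G)=A(1-G)(0),\qquad f=\frac{A(dG)}{2m(G)}. \tag{3}$$

Therefore

$$\Phi:=Af=\frac{\pi(1-G)}{2m(G)},\qquad 1-G=\frac{\Phi}{\Phi(0)}. \tag{4}$$

Watson (1971) found that the empirical version of (4) converges at the rate $\sqrt{\log n/n}$. Groeneboom and Jongbloed (1995) showed that this rate is optimal and that isotonization halves the asymptotic variance. Kernel methods for the problem were introduced by Taylor (1983) and studied by Hall and Smith (1988). Golubev and Levit (1998), cited below as GL, found the exact local minimax constant on Hölder classes with $\gamma>1/2$, and a kernel estimator attaining it.

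More recently, Gili, Jongbloed and van der Vaart (2023) proved that the isotonic estimator adapts to the local smoothness of $G$, and gave a local asymptotic minimax bound in their setting. As far as we know, their lower bound follows the route of GL: perturb $G$, then establish local asymptotic normality. We have made a detailed comparison only with GL, and we do not treat adaptation.

The difficult half of the result is the lower bound. GL first replace the true distribution by a rough one, with separate constructions for $\gamma<1$ and $\gamma\ge1$. They add a two-parameter singular perturbation and estimate its Abel transform in five regions, starting from a principal value integral. They then apply the Hájek–Le Cam theorem.

In this paper none of these steps is needed. We perturb $f$ rather than $G$, so the likelihood ratio is explicit. The perturbed density stays in the model because *$A$ maps nonincreasing functions to nonincreasing functions*. A one-parameter family is enough, and the constant follows from the testing argument of Ziv and Zakai (1969) and Chazan, Zakai and Ziv (1975).

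Our upper bound keeps the bias–variance outline of GL. A Taylor expansion and one deterministic inequality replace their use of Lindeberg's condition, Bernstein's inequality and truncation. Throughout, we use only calculus and the basic convergence theorems of probability.

## 2. Main results

Write $\gamma=\alpha+\beta>1/2$, with $\alpha\ge 0$ an integer and $0<\beta\le1$. For functions on $[0,\infty)$ put

$$[g]_\gamma=\sup_{u\ne v}\frac{|g^{(\alpha)}(u)-g^{(\alpha)}(v)|}{|u-v|^\beta},\qquad \|g\|_\gamma=\sup|g|+[g]_\gamma .$$

Let $\mathscr G_\gamma$ consist of the distribution functions with $G(0)=0$, $m(G)<\infty$ and $\|G\|_\gamma<\infty$. It carries the metric

$$d(G,G')=\|G-G'\|_\gamma+|m(G)-m(G')|.$$

The notation $V\to G_0$ refers to shrinking neighborhoods in this metric. The class $\mathscr W$ consists of the even losses $w\ge0$ that are nondecreasing on $[0,\infty)$ and satisfy $w(z)\le Ce^{C|z|}$ for some $C$.

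Let $K$ be any bounded kernel with

$$\operatorname{supp}K\subset[-1,0],\qquad \int K(s)\,ds=1,\qquad \int s^jK(s)\,ds=0,\quad 1\le j\le\alpha, \tag{5}$$

and set

$$h=n^{-1/(2\gamma)},\qquad \phi_n=\sqrt{\frac n{\log n}},\qquad \varepsilon_n=\frac1{\sqrt{n\log n}}=\frac{h^\gamma}{\sqrt{\log n}}. \tag{6}$$

Applying $A$ to the density estimator $(nh)^{-1}\sum_iK((x-X_i)/h)$ gives

$$\hat\Phi_n(a)=\frac1n\sum_{i=1}^nk(X_i-a),\qquad k(x)=\int K(s)\,(x+hs)_+^{-1/2}\,ds. \tag{7}$$

The estimator $\hat G_n(y)$ of GL is the point of $[0,1]$ nearest to $1-\hat\Phi_n(y)/\hat\Phi_n(0)$. If $\hat\Phi_n(0)=0$, any value in $[0,1]$ may be used.

Fix $G_0\in\mathscr G_\gamma$, let $f_0$ and $\Phi_0$ correspond to it, and put $S=1-G_0(y)$. Let $\xi\sim\mathscr N(0,\sigma^2)$, where

$$\sigma^2=\frac{2m^2(G_0)}{\pi^2\gamma}\big(f_0(y)+S^2f_0(0)\big)=\frac{f_0(y)+S^2f_0(0)}{2\gamma\,\Phi_0(0)^2}. \tag{8}$$

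By (3), $\sigma=0$ exactly when $G_0(y)=1$.

**THEOREM 1.** *Let $\gamma>1/2$, $G_0\in\mathscr G_\gamma$ and $w\in\mathscr W$, and let $K$ be bounded and satisfy (5). If $G_0(y)=1$, assume also that $w$ is continuous at $0$. Then*

$$\lim_{V\to G_0}\limsup_{n\to\infty}\sup_{G\in V}\mathbf E_G\,w\big(\phi_n(\hat G_n(y)-G(y))\big)=\mathbf E\,w(\xi).$$

**THEOREM 2.** *Let $\gamma>1/2$, $G_0\in\mathscr G_\gamma$ and $w\in\mathscr W$. Then, with $T_n$ ranging over all estimators,*

$$\lim_{V\to G_0}\liminf_{n\to\infty}\inf_{T_n}\sup_{G\in V}\mathbf E_G\,w\big(\phi_n(T_n-G(y))\big)\ge\mathbf E\,w(\xi).$$

These are Theorems 1 and 2 of GL, except for the proviso on $G_0(y)=1$. Without it Theorem 1 is false. We show at the end of Section 4 that when $G_0(y)=1$ both left-hand sides equal $w(0+)$, whereas $\mathbf Ew(\xi)=w(0)$. Thus $\hat G_n(y)$ is efficient in every case.

The idea behind Theorem 2 is as follows. The hardest direction in which to move $f_0$ is a combination $q$ of truncated copies of $x_+^{-1/2}$ and $(x-y)_+^{-1/2}$. GL write down a family of this kind in their formula (17), but set it aside because it may leave the model.

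However, $q$ has total variation $O(h^{-1/2})$. Adding a nonincreasing function of that height, the same for all members of the family, makes every perturbation nonincreasing. The addition changes neither the limiting information nor the limiting slope of $G(y)$ along the family. At amplitude $\varepsilon_n$ it moves $G_0$ a distance of order $\varepsilon_nh^{-\gamma}=(\log n)^{-1/2}$.

## 3. Upper bound

The next three lemmas also serve for the lower bound. Constants $C$ do not depend on $n$.

**LEMMA 1.** *The density $f_0$ is bounded and continuous on $[0,\infty)$. If $G_n\to G_0$ in $\mathscr G_\gamma$, the corresponding densities $f_n$ converge uniformly to $f_0$.*

PROOF. Inserting $s^{-1/2}=\frac12\int_s^\infty t^{-3/2}dt$ in (3) gives

$$4m(G)f(x)=\int_0^\infty\big(G(x+t)-G(x)\big)\,t^{-3/2}\,dt .$$

Every function $g$ satisfies $|g(x+t)-g(x)|\le C\|g\|_\gamma\min(t^{\gamma\wedge1},1)$. For $\gamma\le1$ this is immediate. For $\gamma>1$, the Taylor polynomial of degree $\alpha$ at $x$ is bounded by $\|g\|_\gamma$ on $[x,x+1]$, so its coefficient $g'(x)$ is at most $C\|g\|_\gamma$ in modulus.

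Since $\gamma>1/2$, the bound is integrable against $t^{-3/2}$. Apply it to $G_0$, with dominated convergence, and to $G_n-G_0$. □

Call a function $v$, depending on $n$, a *spike* if it vanishes on $(-\infty,0]$ and, for some fixed $\eta_0>0$,

$$|v(x)|\le \frac{C}{\sqrt{x+h}}\quad(x>0),\qquad \big|\sqrt x\,v(x)-1\big|\le \frac{Ch}x\quad(h<x<\eta_0). \tag{9}$$

**LEMMA 2.** *Let $v$ be a spike, let $v^*$ be either $v$ or $x_+^{-1/2}$, and let $a,a'\ge0$. Suppose that the functions $g_n$ are bounded in $L^1(0,\infty)$ and converge uniformly to a bounded function $g$ that is right-continuous at $a$. Then*

$$\frac1{\log n}\int_0^\infty v(x-a)\,v^*(x-a')\,g_n(x)\,dx\ \to\ \frac{g(a)}{2\gamma}\,\mathbf 1\{a=a'\}.$$

PROOF. If $a\ne a'$, then $|v(x-a)v^*(x-a')|\le C(x-\max(a,a'))_+^{-1/2}$, and the integral is $O(1)$.

If $a=a'$, put $t=x-a$ and fix $0<\eta<\eta_0$. The ranges $t\le h$ and $t\ge\eta$ contribute $O(1)$. Between them $v(t)v^*(t)=t^{-1}+O(ht^{-2})$, so the integral equals

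$$\int_h^\eta g_n(a+t)\,\frac{dt}t+O(1).$$

Since $\log(\eta/h)\sim(\log n)/(2\gamma)$, the claim follows on letting $n\to\infty$ and then $\eta\to0$. □

**LEMMA 3.** *Let $\Sigma_n$ be a sum of $n$ independent copies of $Z_n$, where $\sup|Z_n|\to0$, $n\mathbf EZ_n\to\nu$ and $n\mathbf EZ_n^2\to\tau^2$. Then $\Sigma_n$ converges in law to $\mathscr N(\nu,\tau^2)$, and $\mathbf Ee^{\lambda|\Sigma_n|}=O(1)$ for every $\lambda>0$.*

PROOF. For every complex $\lambda$,

$$\mathbf Ee^{\lambda\Sigma_n}=\Big(1+\lambda\mathbf EZ_n+\tfrac12\lambda^2\mathbf EZ_n^2+o(1/n)\Big)^n\to e^{\lambda\nu+\lambda^2\tau^2/2}.$$

Take $\lambda$ imaginary for the first claim and real for the second. □

PROOF OF THEOREM 1. The inequality "$\ge$" follows from Theorem 2. For "$\le$" it suffices to show that the risk at $G_n$ has upper limit at most $\mathbf Ew(\xi)$ whenever $G_n\to G_0$. Indeed, if "$\le$" failed, a diagonal choice would produce a sequence violating this. So sample from $G_n$, and let $\Phi_n=Af_n$.

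The function $k$ in (7) is a spike. It vanishes for $x\le0$, is bounded by $2h^{-1/2}\sup|K|$, and equals $x^{-1/2}(1+O(h/x))$ for $x\ge2h$. By (4), $\|\Phi_n\|_\gamma$ is bounded. Hence (5) and Taylor's formula give, for $a\in\{0,y\}$,

$$\mathbf E\,k(X_1-a)=\int K(s)\,\Phi_n(a-hs)\,ds=\Phi_n(a)+O(h^\gamma).$$

Put $\Delta_a=\phi_n(\hat\Phi_n(a)-\Phi_n(a))$. For real $\lambda_0,\lambda_y$, the variable $\lambda_0\Delta_0+\lambda_y\Delta_y$ is a sum of $n$ independent copies of

$$Z_n=\varepsilon_n\sum_{a\in\{0,y\}}\lambda_a\big(k(X_1-a)-\Phi_n(a)\big).$$

Here $\sup|Z_n|=O(\varepsilon_nh^{-1/2})\to0$ because $\gamma>1/2$, and $n\mathbf EZ_n=O(\phi_nh^\gamma)\to0$. By Lemmas 1 and 2,

$$n\mathbf EZ_n^2\to\frac{\lambda_0^2f_0(0)+\lambda_y^2f_0(y)}{2\gamma}.$$

Lemma 3 shows that $\Delta_0$ and $\Delta_y$ have bounded exponential moments. It also shows that they converge jointly to independent centered normal variables with variances $f_0(0)/(2\gamma)$ and $f_0(y)/(2\gamma)$.

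Let $e_n=|\hat G_n(y)-G_n(y)|\le1$ and $S_n=1-G_n(y)=\Phi_n(y)/\Phi_n(0)$. Projection onto $[0,1]$ cannot increase the error, so

$$|\hat\Phi_n(0)|\,e_n\le|S_n\hat\Phi_n(0)-\hat\Phi_n(y)|=|S_n\Delta_0-\Delta_y|/\phi_n .$$

Since $\Phi_n(0)\le|\hat\Phi_n(0)|+|\Delta_0|/\phi_n$, it follows that

$$\phi_ne_n\le B_n:=\frac{|S_n\Delta_0-\Delta_y|+e_n|\Delta_0|}{\Phi_n(0)}\le C\big(|\Delta_0|+|\Delta_y|\big). \tag{10}$$

In particular $e_n\to0$ in probability, so $B_n\to|\xi|$ in law by (8). The last bound in (10) makes $w(B_n)$ uniformly integrable. Also, $w$ is almost surely continuous at $\xi$, by monotonicity if $\sigma>0$ and by assumption if $\sigma=0$. Hence

$$\mathbf Ew(\phi_ne_n)\le\mathbf Ew(B_n)\to\mathbf Ew(\xi).\qquad\square$$

## 4. The lower bound

Fix a $C^\infty$ probability density $J$ supported in $[0,1]$, and write

$$\bar p(x)=\int_0^1p(x+hs)J(s)\,ds.$$

The following lemma is the key step. Its proof uses the classical representation, due to Khinchin, of a monotone density as a mixture of uniform ones.

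**LEMMA 4.** *Let $p$ be nonincreasing and right-continuous on $[0,\infty)$, and zero on $[b,\infty)$. Put $\Gamma=\Phi_0+A\bar p$. Then $G=1-\Gamma/\Gamma(0)$ belongs to $\mathscr G_\gamma$, the density of the observations under $G$ is proportional to $f_0+\bar p$, and*

$$d(G,G_0)\le Ch^{1/2-\gamma}p(0),$$

*where $C$ depends only on $G_0$, $b$, $J$ and $\gamma$.*

PROOF. Write $p(x)=\mu(x,\infty)$, where $\mu$ is a measure on $(0,b]$ of mass $p(0)$. The Abel transform of $\mathbf 1\{x<a\}$ is $2(a-u)_+^{1/2}$. Hence

$$A\bar p(u)=\sqrt h\int\Psi\Big(\frac{a-u}h\Big)\mu(da),\qquad \Psi(t)=2\int_0^1(t-s)_+^{1/2}J(s)\,ds .$$

The fixed function $\Psi$ is smooth, nondecreasing and $\frac12$-Hölder, with $0\le\Psi(t)\le2t_+^{1/2}$. Each of its derivatives of positive order is bounded, as one sees by differentiating under the integral for $t\ge2$. Since $\gamma>1/2$, the seminorm $[\Psi]_\gamma$, taken over $\mathbf R$, is therefore finite. Thus $A\bar p$ is nonincreasing, vanishes on $[b,\infty)$, and satisfies

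$$0\le A\bar p\le2\sqrt b\,p(0),\qquad [A\bar p]_\gamma\le[\Psi]_\gamma\,h^{1/2-\gamma}p(0). \tag{11}$$

So $\Gamma$ decreases continuously to zero, and $G$ is a distribution function with $G(0)=0$. By (2),

$$A(1-G)(x)=\frac{\pi}{\Gamma(0)}\int_x^\infty(f_0+\bar p)(t)\,dt.$$

In view of (3), this identifies the density and gives $m(G)=\pi(1+\int_0^\infty\bar p)/(2\Gamma(0))$. Since $m(G_0)=\pi/(2\Phi_0(0))$, we get $|m(G)-m(G_0)|\le Cp(0)$. Finally,

$$G-G_0=\frac{(1-G_0)\,A\bar p(0)-A\bar p}{\Gamma(0)}, \tag{12}$$

and $\Gamma(0)\ge\Phi_0(0)$, so (11) bounds $\|G-G_0\|_\gamma$ as required. □

We now construct the least favorable family, assuming $G_0(y)<1$. Choose $\delta>0$ so that $b=y+\delta$ satisfies $G_0(b)<1$. By (3), $f_0$ is bounded away from zero on $[0,b]$. Put

$$v(x)=x^{-1/2}\,\mathbf 1\{h\le x<\delta\},\qquad q(x)=c_0v(x)+c_yv(x-y),$$

where

$$c_0=\frac{Sf_0(0)}{\sigma^2\Phi_0(0)},\qquad c_y=-\frac{f_0(y)}{\sigma^2\Phi_0(0)}.$$

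By (8), these constants satisfy

$$\frac{Sc_0-c_y}{2\gamma\,\Phi_0(0)}=1,\qquad \frac1{2\gamma}\Big(\frac{c_0^2}{f_0(0)}+\frac{c_y^2}{f_0(y)}\Big)=\frac1{\sigma^2}. \tag{13}$$

The function $\bar v$ is a spike. Indeed, it vanishes outside $(0,\delta)$, is at most $\min(x^{-1/2},h^{-1/2})$, and is at least $(x+h)^{-1/2}$ on $[h,\delta-h)$.

Let $Q(x)$ be the total variation of $q$ on $[x,\infty)$. Then $Q(0)=O(h^{-1/2})$, and both $Q+q$ and $Q-q$ are nonincreasing. Fix $M>0$ and define

$$p_\theta=\varepsilon_n\,(MQ+\theta q),\qquad|\theta|\le M.$$

Each $p_\theta$ satisfies the assumptions of Lemma 4. Let $\Gamma_\theta$, $G^\theta$ and $f^\theta$ be the resulting function, distribution function and density, and let $\mathbf P_\theta$ be the law of a sample of size $n$ from $f^\theta$. By (6) and Lemma 4, uniformly in $|\theta|\le M$,

$$\sup_{x\ge0}\bar p_\theta(x)=O(\varepsilon_nh^{-1/2})\to0,\qquad d(G^\theta,G_0)=O\big((\log n)^{-1/2}\big). \tag{14}$$

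**LEMMA 5.** *For fixed $-M\le\theta<\theta'\le M$ and $t=\theta'-\theta$, as $n\to\infty$:*

(a) $\phi_n\big(G^{\theta'}(y)-G^\theta(y)\big)\to t$;

(b) $\int\min(d\mathbf P_\theta,d\mathbf P_{\theta'})\to\mathbf P\{|\xi|>t/2\}$.

PROOF. (a) We have $\Gamma_{\theta'}=\Gamma_\theta+t\varepsilon_nA\bar q$ and $\phi_n\varepsilon_n=1/\log n$. As in (12),

$$\phi_n\big(G^{\theta'}(y)-G^\theta(y)\big)=t\,\frac{(1-G^\theta(y))\,A\bar q(0)-A\bar q(y)}{\Gamma_{\theta'}(0)\,\log n}.$$

Lemma 2, with $g_n=\mathbf 1_{[0,b]}$, gives $A\bar q(a)/\log n\to c_a/(2\gamma)$ for $a\in\{0,y\}$. Also $1-G^\theta(y)\to S$ and $\Gamma_{\theta'}(0)\to\Phi_0(0)$. By (13), the limit is $t$.

(b) Take expectations under $f^\theta=(f_0+\bar p_\theta)/N$, where $N=1+\int_0^\infty\bar p_\theta\to1$. Let $Y=t\varepsilon_n\bar q/(f_0+\bar p_\theta)$ on $[0,b]$, and $Y=0$ elsewhere. Then $\sup|Y|\to0$ and $\mathbf EY=O(\varepsilon_n)=o(n^{-1/2})$. By Lemma 2, (13) and (14),

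$$n\mathbf EY^2=\frac{t^2}{N\log n}\int_0^b\frac{\bar q^{\,2}}{f_0+\bar p_\theta}\,dx\ \to\ \tau^2:=\frac{t^2}{\sigma^2}.$$

The likelihood ratio of one observation is

$$\frac{f^{\theta'}}{f^\theta}=\frac{1+Y}{1+\mathbf EY}=1+U,\qquad U=\frac{Y-\mathbf EY}{1+\mathbf EY}.$$

Here $\mathbf EU=0$, $\sup|U|\to0$ and $n\mathbf EU^2\to\tau^2$. Apply Lemma 3 to $\log(1+U)=U-(\frac12+o(1))U^2$. It shows that the log-likelihood ratio $L_n$ of the sample converges in law to $L\sim\mathscr N(-\tau^2/2,\tau^2)$.

Tilting the law of $L$ by $e^L$ gives the law of $-L$. Therefore

$$\int\min(d\mathbf P_\theta,d\mathbf P_{\theta'})=\mathbf E\min(1,e^{L_n})\to\mathbf E\min(1,e^L)=2\mathbf P\{L>0\}=\mathbf P\{|\xi|>t/2\}.\qquad\square$$

The remaining step is the Ziv–Zakai argument. Its extension to general monotone losses is known [Bell, Steinberg, Ephraim and Van Trees (1997)], as is its sharpness for quadratic loss in small Gaussian noise [see, e.g., Jeong, Dytso and Cardone (2023)]. We prove what we need.

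PROOF OF THEOREM 2. If $G_0(y)=1$, the claim follows from $w\ge w(0)$. Otherwise fix $V$, $M$ and any sequence of estimators $T_n$. By (14), all $G^\theta$ lie in $V$ for large $n$. Put

$$D_\theta=\phi_n\big(T_n-G^\theta(y)\big),\qquad \Pi_n(r)=\frac1{2M}\int_{-M}^M\mathbf P_\theta\{|D_\theta|>r\}\,d\theta .$$

For $0\le r<s<M$, split the event into its two tails and shift the variable of integration:

$$\Pi_n(r)\ge\frac1{2M}\int_{-M+s}^{M-s}\Big(\mathbf P_{\theta-s}\{D_{\theta-s}>r\}+\mathbf P_{\theta+s}\{D_{\theta+s}<-r\}\Big)\,d\theta .$$

For fixed $\theta$, Lemma 5(a) gives $D_{\theta-s}-D_{\theta+s}\to2s>2r$, and this difference is nonrandom. So for large $n$ the two events cover the sample space, and the integrand is at least $\int\min(d\mathbf P_{\theta-s},d\mathbf P_{\theta+s})$. Apply Lemma 5(b) and Fatou's lemma, and let $s\downarrow r$. This yields

$$\liminf_{n\to\infty}\Pi_n(r)\ge(1-r/M)_+\,\mathbf P\{|\xi|>r\}, \tag{15}$$

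which also holds trivially for $M\le r\le\infty$.

For $u\ge0$ let $r(u)=\inf\{z\ge0:w(z)>u\}$, with $\inf\varnothing=\infty$. Then

$$\{|z|>r(u)\}\subset\{w(z)>u\}\subset\{|z|\ge r(u)\}.$$

The maximal risk over $V$ is at least the average risk over $\theta$, which is at least $\int_0^\infty\Pi_n(r(u))\,du$. By (15) and Fatou's lemma,

$$\liminf_{n\to\infty}\sup_{G\in V}\mathbf E_G\,w\big(\phi_n(T_n-G(y))\big)\ge\int_0^\infty\Big(1-\frac{r(u)}M\Big)_+\mathbf P\{|\xi|>r(u)\}\,du .$$

The left side does not depend on $M$. As $M\to\infty$, the right side increases to $\int_0^\infty\mathbf P\{|\xi|>r(u)\}\,du$. This equals $\mathbf Ew(\xi)$, because $\xi$ has no atoms. Since the sequence $T_n$ was arbitrary, the theorem follows. □

**REMARK.** Let $G_0(y)=1$, and let $w\in\mathscr W$ be arbitrary. In (10) we now have $B_n\to0$ in probability, so the left side in Theorem 1 is at most $w(0+)$.

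Conversely, every open neighborhood of $G_0$ contains some $G_1$ with $G_1(y)<1$, for example a mixture of $G_0$ with a small amount of an exponential law. Theorem 2, applied at $G_1$, bounds the asymptotic minimax risk on that neighborhood from below by $w(0+)$.

Hence the left sides in both theorems equal $w(0+)$. The loss $w(z)=\mathbf 1\{z\ne0\}$ shows that the proviso in Theorem 1 cannot be dropped.
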